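# Limits of Compressing Linear and Integer Programs Using Data When One Optimizer Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many variables can be removed from a repeatedly solved linear program (LP) or integer program (IP) by learning an affine restriction from cost samples. Ye and Bennouna showed that a restriction preserving *all* optimizers can be learned at a rate depending only on its dimension. We show that no such guarantee exists when the benchmark need only preserve *one* exact optimizer.

Suppose that a $d$-variable problem has a $k$-variable restriction that is always optimal, where $k\ge2$. No sample size depending only on $d$ and $k$ allows a learner to remove more than $2\lceil (d+1)/(k+1)\rceil$ variables, even with success probability $1\%$. Our hard instances have tied optimizers, and their size grows exponentially with the number of samples.

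For LPs, the order $d/k$ is tight. With unrestricted computation, $n$ samples suffice to remove $\lfloor (d+1)/(32(k+1))\rfloor$ variables with failure probability at most $(d+1)^{2k+2}/n+e^{-\Omega(d/k)}$, regardless of the number of constraints. For general IPs with $k=5$ and $d=14,17,20,\dots$, no sample size depending only on $d$ allows the removal of even one variable.

## 1 Introduction

Consider a system that repeatedly solves
$$\min_{x\in\mathcal X}c^\top x, \tag{1}$$
where $\mathcal X\subseteq\mathbb R^d$ is fixed and $c$ is drawn from an unknown distribution. Historical costs can be used to select an affine subspace $V$, after which new instances are solved over $\mathcal X\cap V$ with $\dim V$ variables.

Ye and Bennouna [1] give a strong guarantee for this approach. Let $d^\star$ be the dimension of the affine hull of all reachable optimizers. From $n$ samples, their algorithm finds a restriction with at most $d^\star$ variables that preserves the full optimizer set with probability $1-\widetilde O(d^\star/n)$. The bound covers degenerate LPs and IPs. It depends on neither $d$ nor the number of constraints.

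A user typically needs only one optimal solution. When optimizers are tied, the smallest restriction containing one optimizer for every cost can have dimension $k$ far below $d^\star$. This suggests a natural strengthening of their result:

> If some $k$-variable restriction always contains an optimal solution, how many variables can be removed using a number of samples that does not depend on the constraints?

With unique optimizers, the affine hull of the training solutions removes at least $d-k$ variables and fails with probability $O(k/n)$. With ties, we show that the answer for LPs is $\Theta(d/k)$ when $k\ge2$ and $d/k$ is large. For IPs, it can be zero.

### 1.1 Our contributions

1. **A lower bound for every sample size.** For every $k\ge2$ and every $n$, we construct an integral polytope on which no learner with $n$ samples can reliably remove more than $2\lceil(d+1)/(k+1)\rceil$ variables and stay exactly optimal (Theorem 2). For example, three variables may suffice while every learner needs about $d/2$. The condition $k\ge2$ is necessary (Proposition 4).

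2. **An LP learner of matching order.** On every polytope, $\lfloor(d+1)/(32(k+1))\rfloor$ variables can be removed with failure probability at most $(d+1)^{2k+2}/n+e^{-\Omega(d/k)}$ (Theorem 6). This is a statistical result, and we make no claim about running time.

3. **A separation between LPs and IPs.** For IPs with general bounded integer variables, $k=5$ and $d=14,17,20,\dots$, no sample size depending only on $d$ permits any reduction (Theorem 8).

### 1.2 Related work

**Learning decision-relevant subspaces.** Ye, Amin and Ozdaglar [2] learn sufficient cost measurements at rate $\widetilde O(d^\star/n)$ and give a rare-types example for this rate. Ye and Bennouna [1] obtain reduced LPs and IPs and remove the nondegeneracy assumption. Both papers measure complexity by $d^\star$. Our results show that $d^\star$ cannot be replaced by $k$, even at the price of many more variables and an arbitrary dependence on $d$ in the sample size.

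**Data-driven projections.** Sakaue and Oki [3] study $k$-column projections of LPs with $m$ constraints. They bound the pseudo-dimension between $\Omega(dk)$ and $O(dk^2\log mk)$. Their lower bound concerns uniform convergence. Ours applies to every learner, on one fixed feasible region, even when the learner uses a constant fraction of all variables. It shows that the dependence on $\log m$ cannot be avoided for exact optimality.

**Geometric transversals.** A restriction preserves one optimizer exactly when it meets the optimal face. Cheong, Goaoc and Holmsen [4] show that weak $\varepsilon$-nets of bounded size do not exist for lines and convex sets in $\mathbb R^3$. They use convex sets meeting prescribed lines of a ruled surface. Our construction builds on this idea, with a new argument to exclude subspaces much larger than the hidden one. That argument uses a rank perturbation going back to Flanders [5].

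**Tools for the upper bound.** We use the leave-one-out argument of Calafiore and Campi [6]. Our rescaling is a variant of radial isotropic position [7, 8], and its quotient step follows the idea of Kempf's optimal destabilizing flag [9].

## 2 Preliminaries

For LPs, $\mathcal X$ is a nonempty polytope in $\mathbb R^d$, and $\mathcal X^\star(c)$ is the optimal face of (1). For IPs, we optimize over $\mathcal X\cap\mathbb Z^d$, and $\mathcal X^\star(c)$ is the set of integer optimizers. A *flat* is an affine subspace.

**Definition 1 (Preserving one optimizer).** A flat $V$ *serves* $c$ if $V\cap\mathcal X^\star(c)\ne\emptyset$. For a cost distribution $P$, let
$$\operatorname{succ}_P(V):=\mathbb P_{c\sim P}[V\text{ serves }c].$$
We call $P$ *$k$-compressible* if $\operatorname{succ}_P(V)=1$ for some flat $V$ of dimension at most $k$.

If $V$ serves $c$, every optimizer of the restricted problem is optimal for (1).

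A *learner* knows $\mathcal X$ and $k$, receives $n\ge1$ independent costs from $P$, and returns a flat $\widehat V$. It may be randomized and has unlimited computation. It *removes* $d-\dim\widehat V$ variables. Expectations are over the sample and the learner's randomness.

We write $\mathcal P_r$ for the univariate polynomials of degree at most $r$, and $\Pi_W$ for the orthogonal projector onto a linear subspace $W$.

## 3 Compression That Preserves One Optimizer

### 3.1 A lower bound from tied optimizers

We begin with the main lower bound. Proofs for this subsection are deferred to Appendix A.1.

**Theorem 2 (No sample size depending only on $d$ and $k$ suffices).** *Let $k\ge2$, and suppose that*
$$K:=d-2\left\lceil\frac{d+1}{k+1}\right\rceil-1\ge0 .$$
*For every $n\ge1$ and $\varepsilon\in(0,1)$, there is an integral polytope $\mathcal X\subseteq\mathbb R^d$ with the following property. For every learner that uses $n$ samples and returns a flat of dimension at most $K$, some $k$-compressible distribution $P$ satisfies*
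$$\mathbb E\,\operatorname{succ}_P(\widehat V)\le\varepsilon .$$
*This holds for both the LP and the IP over $\mathcal X$. The polytope is described by $m$ inequalities, where $\log m=O\big((dn/\varepsilon)\log(d/\varepsilon)\big)$.*

The case $k=2$ shows the mechanism.

**Example 3 (A hidden plane).** Let $d=3r+2$, and embed the plane in $\mathbb R^d$ by
$$x(s,t)=(t,\dots,t^{2r},\;s,st,\dots,st^r,\;s^2).$$
For $\varphi\in\mathcal P_r$, the expression $(s-\varphi(t))^2$ is an affine function of $x(s,t)$.

Take finitely many finite sets $S\subset\mathbb Z$, and assign a generic polynomial $\varphi_S$ to each. Let $\mathcal X$ be the convex hull of all points $x(\varphi_S(t),t)$ with $t\in S$. The cost $(s-\varphi_S(t))^2$ exposes the face spanned by the points belonging to $S$.

For fixed $t$, the parabola $s\mapsto x(s,t)$ lies in a two-dimensional flat. This flat serves every cost with $t\in S$. We prove that a flat of dimension $r-1$ can do little more than guess $r$ values of $t$. If each observed set reveals only one digit of a very long hidden integer $t$, these guesses fail on most future costs.

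**Size of the hard instances.** The growth of $m$ with $n$ is necessary. Translate a feasible point of the LP to the origin, so that the hidden flat lies in a linear subspace of dimension $k+1$. By the pseudo-dimension bound in [3], any such subspace serving $O(dk^2\log mk)$ training costs has small constant failure probability, with high probability over the sample. Thus, for fixed $d$ and $k\ge2$ with $k+1\le K$, the worst-case sample complexity for LPs at constant accuracy is $\Theta(\log m)$.

The next result shows that the obstruction begins exactly at $k=2$.

**Proposition 4 (Points and lines are learnable).** *Let $k\le1$ and $n>2d$. For every LP or IP, there is a learner returning a flat of dimension at most $k$ such that, for every $k$-compressible $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\operatorname{succ}_P(\widehat V)\ge1-\frac{2d\log(n+1)+\log(1/\delta)}{n-2d}.$$

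### 3.2 Removing a fraction of order $1/k$ of the variables

Although the hidden flat cannot be learned, we can learn finitely many moments of a *mixture* of flats. For most future costs, some mixture of flats serving that cost has exactly these moments. We show that the moments alone determine a useful restriction. Proofs are deferred to Appendix A.2.

Set $D=d+1$ and $j=k+1$. For a $j$-dimensional linear subspace $W\subseteq\mathbb R^D$ with orthonormal basis matrix $B$, define
$$p_W(Q):=\det(B^\top QB).$$
This is a homogeneous polynomial of degree $j$ in the entries of a symmetric matrix $Q$. It does not depend on the choice of $B$. Such polynomials lie in a vector space of dimension at most $D^{2j}$, on which we fix a Euclidean norm. For each cost, define the compact convex set
$$H(c):=\operatorname{conv}\{p_W:\ (x,1)\in W\text{ for some }x\in\mathcal X^\star(c)\}.$$

The key step is a single linear map that spreads out every mixture with given moments.

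**Lemma 5 (Simultaneous rescaling).** *Let $\eta=2j/D$, and let $p$ be a convex combination of polynomials $p_W$. There is a linear surjection $A_p:\mathbb R^D\to\mathbb R^{D'}$, with $D'\ge D/2$, that depends only on $p$ and has the following property. For every representation $p=\sum_w\lambda_wp_{W_w}$ as a finite convex combination, there are probabilities $\nu_w$ with*
$$\sum_w\nu_w\,\Pi_{A_pW_w}\preceq2\eta I .$$

**Algorithm 1 (Learning a restriction from moments).** Let $\kappa=\lfloor D/(32j)\rfloor$. If $\kappa=0$, return $\mathbb R^d$. Otherwise:

1. Find the minimum-norm point $\hat p$ of $H(c_1)\cap\dots\cap H(c_n)$.
2. Form $A=A_{\hat p}$, and draw a $\kappa\times D'$ matrix $\Gamma$ with independent standard Gaussian entries.
3. Return $\widehat V=\{x\in\mathbb R^d:\Gamma A(x,1)=0\}$, or any single point if this set is empty.

**Theorem 6 (A certificate independent of the constraints).** *For every LP and every $k$-compressible $P$, Algorithm 1 almost surely removes at least $\lfloor(d+1)/(32(k+1))\rfloor$ variables, and*
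$$\mathbb E\,\operatorname{succ}_P(\widehat V)\ge1-\frac{(d+1)^{2k+2}}{n+1}-\exp\left(-\frac{d+1}{128(k+1)}\right).$$

The last term does not decrease with $n$, but it is small when $d/k$ is large. Theorems 2 and 6 together answer the question in the introduction.

**Corollary 7 (The number of removable variables).** *Let $k\ge2$, $\rho\in(0,1)$ and $d+1>128(k+1)\log(1/\rho)$. Consider learners whose sample size depends only on $(d,k,\rho)$ and whose expected success is at least $1-\rho$ for every LP and every $k$-compressible distribution. The largest number of variables that such a learner can guarantee to remove lies between*
$$\left\lfloor\frac{d+1}{32(k+1)}\right\rfloor\qquad\text{and}\qquad2\left\lceil\frac{d+1}{k+1}\right\rceil .$$

### 3.3 Integer programs may admit no learnable reduction

Algorithm 1 reaches the optimal face through a convex combination of optimizers, which need not be integral. The next result shows that no other learner can repair this. Its proof is in Appendix B.

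**Theorem 8 (No variable can be removed).** *Let $d=3r+5$ with $r\ge3$. For every $n\ge1$ and $\varepsilon\in(0,1)$, there is a bounded IP in $d$ integer variables with the following property. For every learner that uses $n$ samples and returns a flat of dimension at most $d-1$, some $5$-compressible $P$ satisfies $\mathbb E\,\operatorname{succ}_P(\widehat V)\le\varepsilon$.*

## 4 Conclusion

The choice of the full optimizer set as the benchmark is essential to the guarantee of [1]. Against a $k$-variable benchmark that preserves only one exact optimizer, with $k\ge2$ and $d/k$ large, a sample size independent of the constraints removes only $\Theta(d/k)$ variables from a worst-case LP. For IPs it may remove none. We leave open the sharp constant in Corollary 7, whether the last term of Theorem 6 can be eliminated, and whether its sample size can be made polynomial in both $d$ and $k$.

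## A Deferred proofs

### A.1 Proofs for Subsection 3.1

Both lower bounds hide the digits of an integer. Set
$$T=\lceil2n/\varepsilon\rceil,\qquad q=\lceil4d^2/\varepsilon\rceil,\qquad\mathcal T=\{0,\dots,q^T-1\}.$$
Let $t_i$ be the $i$th base-$q$ digit of $t\in\mathcal T$. For $1\le i\le T$ and $0\le a<q$, put $S_{ia}=\{t\in\mathcal T:t_i=a\}$. Each integer belongs to at most $T$ of these sets.

**Lemma 9 (Hidden digits).** *Suppose that costs $c_{ia}$ satisfy the following conditions.*

*(i) For every $t\in\mathcal T$, some flat of dimension at most $k$ serves $c_{1t_1},\dots,c_{Tt_T}$.*

*(ii) Every flat of dimension at most $K$ serves $c_{ia}$ for at most $2d^2T$ pairs $(i,a)$.*

*Then every learner using $n$ samples and at most $K$ dimensions has expected success at most $\varepsilon$ on some $k$-compressible distribution.*

*Proof.* Let $P_t$ be the law of $c_{it_i}$ for uniform $i$. It is $k$-compressible by (i). Draw $t$ uniformly from $\mathcal T$, and condition on the sampled pairs $(i,t_i)$ and on $\widehat V$.

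At most $n$ indices were sampled, and the digits at all other indices remain uniform. By (ii), the conditional expected success is at most
$$\frac nT+\frac{2d^2T}{qT}\le\varepsilon .$$
Hence the expected success is at most $\varepsilon$ for some fixed $t$. ∎

We call a tuple of real numbers *generic over* a field $\mathbb K\subseteq\mathbb R$ if its entries are algebraically independent over $\mathbb K$. A vector of polynomials is identified with its tuple of coefficients.

**Lemma 10 (Few exceptional tuples).** *Suppose that finitely many tuples of length $N$ are jointly generic over $\mathbb Q$, and that $\mathbb K$ is generated by $b$ real numbers. Then all but at most $b$ of the tuples are individually generic over $\mathbb K$.*

*Proof.* Otherwise, adjoin $b+1$ nongeneric tuples to $\mathbb K$. The resulting field has transcendence degree at most $b+(b+1)(N-1)<(b+1)N$ over $\mathbb Q$. This contradicts joint genericity. ∎

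**The embedding.** Let $r=\lceil(d+1)/(k+1)\rceil-1$, so that $K=d-2r-3$. Then
$$2\le d-2r-1\le(k-1)(r+1).$$
We can therefore choose $1\le h\le k-1$ and degrees $0\le r_1,\dots,r_h\le r$ with $\sum_\ell(r_\ell+1)=d-2r-1$. Let $\Phi=\mathcal P_{r_1}\times\dots\times\mathcal P_{r_h}$. For $s\in\mathbb R^h$ and $t\in\mathbb R$, define
$$x(s,t)=\Big((t^b)_{1\le b\le2r},\ (s_\ell t^b)_{1\le\ell\le h,\ 0\le b\le r_\ell},\ |s|^2\Big)\in\mathbb R^d .$$
Through this embedding, affine functions on $\mathbb R^d$ correspond bijectively to expressions
$$f_0(t)+\langle f(t),s\rangle+\gamma|s|^2,\qquad f_0\in\mathcal P_{2r},\quad f\in\Phi,\quad\gamma\in\mathbb R. \tag{2}$$
For $\varphi\in\Phi$ and a finite set $S\subset\mathbb Z$, let
$$F(\varphi,S)=\operatorname{conv}\{x(\varphi(t),t):t\in S\}.$$

**Lemma 11 (A flat guesses at most $r$ integers).** *For every flat $V$ of dimension at most $K$, there are a field $\mathbb K$ generated by at most $d^2$ reals and a set $Z\subset\mathbb Z$ with $|Z|\le r$ such that the following holds. If $\varphi$ is generic over $\mathbb K$ and $V$ meets $F(\varphi,S)$, then $S\cap Z\ne\emptyset$.*

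*Proof.* The affine functions vanishing on $V$ form a space of dimension at least $2r+3$. Choose a subspace $\mathcal F$ of dimension $2r+2$ on which $\gamma=0$ in (2), and write its elements as pairs $(f_0,f)$. Let $\mathbb K$ be generated by the coefficients of a basis of $\mathcal F$. There are $(2r+2)d\le d^2$ such coefficients.

Consider the linear map
$$R_\varphi:\mathcal F\to\mathcal P_{2r},\qquad R_\varphi(f_0,f)=f_0+\langle f,\varphi\rangle .$$
Its minors are polynomials in $\varphi$ with coefficients in $\mathbb K$. Hence its rank at any generic $\varphi$ equals its maximum rank over $\Phi$.

*(i) The set $Z$.* For generic $\varphi$, let
$$Z=\{t\in\mathbb Z:\ f(t)=0\text{ for all }(f_0,f)\in\ker R_\varphi\}.$$
The kernel is nonzero because $\dim\mathcal P_{2r}=2r+1$. Any nonzero element of it has $f\ne0$, so $|Z|\le r$.

An integer $t$ belongs to $Z$ exactly when the map $(f_0,f)\mapsto(R_\varphi(f_0,f),f(t))$ has the same rank as $R_\varphi$. The minors of this map are also polynomials in $\varphi$ over $\mathbb K$. Both ranks, and therefore $Z$, are the same for every generic $\varphi$.

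*(ii) Sums of squares in the range.* Let $\varphi$ be generic, and let $(f_0,f)\in\ker R_\varphi$. We claim that $|f|^2\in\operatorname{range}R_\varphi$.

Choose $g_1,\dots,g_u\in\mathcal F$ whose images form a basis of this range. If the claim fails, the polynomials
$$R_{\varphi+\tau f}\,g_1,\ \dots,\ R_{\varphi+\tau f}\,g_u,\ |f|^2$$
are linearly independent at $\tau=0$, and hence for all small $\tau$. But $R_{\varphi+\tau f}(f_0,f)=\tau|f|^2$. For small $\tau\ne0$, the map $R_{\varphi+\tau f}$ would then have rank at least $u+1$, contradicting maximality.

*(iii) Support of an intersection point.* Suppose that $z=\sum_{t\in S}\mu_t\,x(\varphi(t),t)$ lies in $V$, where $\mu$ is a probability vector. Every $g\in\mathcal F$ vanishes at $z$, so $\sum_t\mu_t(R_\varphi g)(t)=0$. By (ii),
$$\sum_{t\in S}\mu_t|f(t)|^2=0\qquad\text{for all }(f_0,f)\in\ker R_\varphi .$$
Thus $\mu$ is supported on $Z$. ∎

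*Proof of Theorem 2.* Choose $\varphi_{ia}\in\Phi$ jointly generic over $\mathbb Q$, and set
$$F_{ia}=F(\varphi_{ia},S_{ia}),\qquad\mathcal X=\operatorname{conv}\bigcup_{i,a}F_{ia}.$$

**Optimal faces.** The expression $|s-\varphi_{ia}(t)|^2$ has the form (2). Let $c_{ia}$ be the linear part of the corresponding affine function. This function vanishes on $F_{ia}$. It is positive at every other generating point of $\mathcal X$, because for each integer $t$ the values $\varphi_{ia}(t)$ are distinct across pairs $(i,a)$. Hence $\mathcal X^\star(c_{ia})=F_{ia}$.

**The conditions of Lemma 9.** For fixed $t$, the point $x(s,t)$ is an affine function of $(s,|s|^2)$. These points therefore lie in a flat $V_t$ of dimension at most $h+1\le k$. This flat contains a generating point of each $F_{it_i}$, which proves (i).

By Lemmas 10 and 11, a flat of dimension at most $K$ meets at most $d^2$ faces with nongeneric $\varphi_{ia}$, and at most $rT$ other faces. Since $d^2+rT\le2d^2T$, this proves (ii).

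**Integral coordinates.** The values $\varphi_{ia}(t)$ with $t\in\mathcal T$ remain distinct under small perturbations of the coefficients. Condition (ii) persists as well. Otherwise, along a sequence of perturbations tending to zero, there would be $K$-dimensional flats meeting the perturbed faces for one fixed set of more than $2d^2T$ pairs. These flats all meet a bounded region, so a subsequence converges. Its limit violates (ii) for the unperturbed faces.

We may therefore take every $\varphi_{ia}$ rational, and then scale so that all generating points are integral. The flats $V_t$ now contain integer optimizers. Any flat serving the IP also serves the LP, because $\mathcal X$ is integral. Thus Lemma 9 applies to both problems.

**Size.** The polytope has at most $Tq^T$ vertices. It is described by at most $(Tq^T)^d+2d$ inequalities, which gives the stated bound on $\log m$. ∎

*Proof of Proposition 4.* For an IP, replace $\mathcal X$ by its integer hull. The hidden flat meets $\mathcal X$ in a point or a segment. Hence there are $k+1$ points of $\mathcal X$, one of which is almost surely optimal.

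Fix one of these points, and intersect all optimal faces of training costs that contain it, starting from $\mathcal X$. Each strict decrease lowers the dimension, so at most $d$ of these faces already give the same intersection. Its lexicographically smallest vertex is optimal for all the corresponding costs.

Call a *candidate* a choice of $k+1$ lists of at most $d$ training indices. When each list has a nonempty face intersection, the candidate determines $k+1$ vertices as above. We have shown that some candidate supplies an optimal vertex for every training cost. The learner returns the affine hull of the vertices of any such candidate.

We conclude by the sample-compression argument of [10]. There are at most $(n+1)^{2d}$ candidates, and each is independent of at least $n-2d$ training costs. The probability that some candidate has failure probability above $\alpha$ but succeeds on every training cost is at most $(n+1)^{2d}e^{-\alpha(n-2d)}$. Setting this equal to $\delta$ proves the bound. ∎

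### A.2 Proofs for Subsection 3.2

For a vector $y$ and an index set $S$, write $y^S=\prod_{i\in S}y_i$ and $y(S)=\sum_{i\in S}y_i$. An empty determinant equals one.

*Proof of Lemma 5.*

*(i) Choosing a quotient.* For every orthogonal matrix $O$, the Cauchy–Binet formula gives
$$p\big(O\operatorname{diag}(y)O^\top\big)=\sum_{|S|=j}\alpha_S(O)\,y^S,\qquad\alpha_S(O)\ge0 .$$
The coefficients depend only on $p$ and $O$, and they sum to $p(I)=1$. For $\gamma\in[0,1]^D$, define
$$v(O,\gamma)=\min\{\gamma(S):\alpha_S(O)>0\}-\eta\|\gamma\|_1 .$$
Only finitely many support families $\{S:\alpha_S(O)>0\}$ occur, so $v$ attains its maximum. Fix a maximizer $(O,\gamma)$, and change coordinates so that $O=I$. Let
$$J=\{i:\gamma_i>0\},\qquad\beta=\min\{\gamma(S):\alpha_S(I)>0\}.$$

Subtracting a small $\tau>0$ from every coordinate in $J$ changes $v$ by at least $\tau(\eta|J|-j)$. Maximality gives $|J|\le j/\eta=D/2$. Let $\pi$ be the projection onto the remaining $D'=D-|J|$ coordinates.

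*(ii) The polynomial on the quotient.* For a positive definite matrix $Q$ on $\mathbb R^{D'}$, put
$$Q_\sigma=\operatorname{diag}(e^{-\sigma\gamma_i})_{i\in J}\oplus Q .$$
Fix any representation $p=\sum_w\lambda_wp_{W_w}$, discarding zero weights. Choose an orthonormal basis $[B'_w\ B''_w]$ of $W_w$ such that $B'_w$ spans $W_w\cap\ker\pi$. Then $C_w=\pi B''_w$ is a basis matrix of $\pi W_w$.

Taking a Schur complement,
$$p_{W_w}(Q_\sigma)=\det\big(B_w'^\top Q_\sigma B'_w\big)\,\det\Sigma_{w,\sigma},\qquad C_w^\top QC_w\preceq\Sigma_{w,\sigma}\preceq B_w''^\top Q_\sigma B''_w .$$
The two bounds hold because $z^\top\Sigma_{w,\sigma}z$ is the minimum over $u$ of the squared $Q_\sigma$-norm of $B'_wu+B''_wz$. They imply that $\Sigma_{w,\sigma}\to C_w^\top QC_w$ as $\sigma\to\infty$.

The first determinant does not depend on $Q$. By Cauchy–Binet, it is a nonnegative combination of exponentials in $\sigma$. For $Q=I$, the quantity $e^{\sigma\beta}p(Q_\sigma)$ has a finite positive limit by the definition of $\beta$. Hence each $e^{\sigma\beta}\det(B_w'^\top Q_\sigma B'_w)$ is bounded, and therefore converges. It follows that
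$$p_\infty(Q):=\lim_{\sigma\to\infty}e^{\sigma\beta}p(Q_\sigma)=\sum_wa_w\det(C_w^\top QC_w), \tag{3}$$
where the $a_w$ are nonnegative and not all zero. The limit defining $p_\infty$ does not involve the representation of $p$.

*(iii) A consequence of maximality.* For an orthogonal matrix $O'$ on $\mathbb R^{D'}$, expand
$$p_\infty\big(O'\operatorname{diag}(y)O'^\top\big)=\sum_{S'\subseteq J^c}\alpha'_{S'}(O')\,y^{S'} .$$
By (3), these coefficients are nonnegative and continuous in $O'$. We claim that for every $O'$ and every $\omega\in\mathbb R_{\ge0}^{J^c}$,
$$\text{some }S'\text{ satisfies }\alpha'_{S'}(O')>0\text{ and }\omega(S')\le\eta\|\omega\|_1 . \tag{4}$$

Let $\widetilde O=I\oplus O'$. For $Q=O'\operatorname{diag}(y)O'^\top$,
$$e^{\sigma\beta}p(Q_\sigma)=\sum_S\alpha_S(\widetilde O)\,e^{-\sigma(\gamma(S)-\beta)}\,y^{S\setminus J}.$$
The limit is finite, so $\alpha_S(\widetilde O)>0$ implies $\gamma(S)\ge\beta$. When equality holds, it also implies $\alpha'_{S\setminus J}(O')>0$.

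If (4) failed, every set attaining equality would have $\omega(S\setminus J)>\eta\|\omega\|_1$. Extend $\omega$ by zero on $J$. For small $\tau>0$ we would have $\gamma+\tau\omega\in[0,1]^D$ and $v(\widetilde O,\gamma+\tau\omega)>v(I,\gamma)$. This contradicts maximality and proves (4).

*(iv) Choosing the rescaling.* We show that
$$\Psi(Q)=\log p_\infty(Q)-2\eta\log\det Q$$
attains its minimum over $0\prec Q\preceq I$. Write a minimizing sequence as $O_\ell\operatorname{diag}(e^{-\omega_\ell})O_\ell^\top$ with $\omega_\ell\ge0$.

If $\omega_\ell$ is unbounded, pass to a subsequence with $\|\omega_\ell\|_1\to\infty$, $O_\ell\to O'$ and $\omega_\ell/\|\omega_\ell\|_1\to\omega$. Take $S'$ from (4). Along this subsequence,
$$\Psi\ge\log\alpha'_{S'}(O_\ell)-\omega_\ell(S')+2\eta\|\omega_\ell\|_1\ge-O(1)+(\eta-o(1))\|\omega_\ell\|_1\to\infty,$$
a contradiction. Thus $\omega_\ell$ is bounded, and a minimizer $Q_*$ exists.

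For every $G\succeq0$, the matrix $Q_*-\tau G$ is feasible for small $\tau>0$. First-order optimality gives
$$\nabla\log p_\infty(Q_*)\preceq2\eta Q_*^{-1}. \tag{5}$$
Set $A_p=Q_*^{1/2}\pi$. Every choice in its definition was made from $p$ alone.

For a given representation, let $\nu_w=a_w\det(C_w^\top Q_*C_w)/p_\infty(Q_*)$. These are probabilities, and (3) gives
$$\nabla\log p_\infty(Q_*)=\sum_w\nu_w\,C_w(C_w^\top Q_*C_w)^{-1}C_w^\top .$$
Multiplying (5) on both sides by $Q_*^{1/2}$ yields $\sum_w\nu_w\Pi_{A_pW_w}\preceq2\eta I$. ∎

We next use Gordon's min–max inequality [11] in the following form. If $Y\subset\mathbb R^N$ is compact and lies in the centered ball of radius $R$, then
$$\mathbb E\min_{|\theta|=1}\max_{u\in Y}\theta^\top\Gamma u\ \ge\ \mathbb E\max_{u\in Y}\langle g,u\rangle-R\sqrt\kappa, \tag{6}$$
where $\Gamma\in\mathbb R^{\kappa\times N}$ and $g\in\mathbb R^N$ have independent standard Gaussian entries.

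**Lemma 12 (Random equations on a spread-out set).** *Let $y_w$ be finitely many unit vectors, and let $\nu_w$ be probabilities with $\sum_w\nu_wy_wy_w^\top\preceq R^2I$. If $1\le\kappa\le1/(8R^2)$, then $0\in\operatorname{conv}\{\Gamma y_w\}$ with probability at least $1-e^{-1/(32R^2)}$.*

*Proof.* Let
$$Y=\Big\{\sum_w\nu_w\xi_wy_w:\ \xi\ge0,\ \sum_w\nu_w\xi_w^2\le1\Big\}.$$
By Cauchy–Schwarz, $Y$ lies in the ball of radius $R$. Its support function
$$h_Y(g)=\Big(\sum_w\nu_w\max\{\langle g,y_w\rangle,0\}^2\Big)^{1/2}$$
is $R$-Lipschitz and satisfies $\mathbb E\,h_Y(g)^2=1/2$. The Gaussian Poincaré inequality gives $\mathbb E\,h_Y(g)\ge\sqrt{1/2-R^2}\ge\sqrt{3/8}$.

Let $L=\min_{|\theta|=1}h_Y(\Gamma^\top\theta)$. By (6), $\mathbb EL\ge\sqrt{3/8}-\sqrt{1/8}>1/4$. Since $L$ is $R$-Lipschitz in $\Gamma$, Gaussian concentration gives $\mathbb P[L=0]\le e^{-1/(32R^2)}$.

If $0\notin\operatorname{conv}\{\Gamma y_w\}$, some unit vector $\theta$ has $\langle\theta,\Gamma y_w\rangle<0$ for every $w$. This forces $L=0$. ∎

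*Proof of Theorem 6.* Assume $\kappa\ge1$, since the other case is immediate. Let $V^\star$ be the hidden flat, and extend the span of $V^\star\times\{1\}$ to a $j$-dimensional subspace $W^\star$. Then $p_{W^\star}\in H(c)$ almost surely, so $\hat p$ is well defined. It takes finitely many values because $\mathcal X$ has finitely many faces, so no measurability issue arises.

**Dimension.** Since $A$ is surjective and $D'\ge\kappa$, the matrix $\Gamma A$ has rank $\kappa$ almost surely. The solution set in Step 3 is therefore empty or has dimension $d-\kappa$.

**The moments generalize.** We follow [6]. Let $M\le D^{2j}$ be the dimension of the polynomial space. Draw $n+1$ costs, and let $p^\circ$ be the minimum-norm point of $\bigcap_{i\le n+1}H(c_i)$.

These sets have no common point with the open ball of radius $\|p^\circ\|$ about the origin. By Helly's theorem, the same is true for some $M$ or fewer of them. Deleting any other cost leaves the minimum-norm point equal to $p^\circ$, which belongs to the deleted set. By exchangeability, an independent test cost satisfies
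$$\mathbb P[\hat p\notin H(c)]\le\frac M{n+1}.$$

**The restriction meets the optimal face.** Condition on the sample and on a test cost with $\hat p\in H(c)$. Write $\hat p=\sum_w\lambda_wp_{W_w}$, where $(x_w,1)\in W_w$ and $x_w\in\mathcal X^\star(c)$.

If $A(x_w,1)=0$ for some $w$, then $x_w\in\widehat V$. Otherwise, let $y_w=A(x_w,1)/|A(x_w,1)|$. Since $y_wy_w^\top\preceq\Pi_{AW_w}$, Lemma 5 gives
$$\sum_w\nu_wy_wy_w^\top\preceq\frac{4j}D\,I .$$
Apply Lemma 12 with $R^2=4j/D$. With probability at least $1-e^{-D/(128j)}$, some convex combination of the vectors $\Gamma y_w$ vanishes. Dividing its weights by $|A(x_w,1)|$ and renormalizing gives a convex combination $x$ of the $x_w$ with $\Gamma A(x,1)=0$. This point lies in $\mathcal X^\star(c)\cap\widehat V$.

Adding the two failure probabilities proves the theorem. ∎

## B The Lower Bound for Integer Programming

We retain $T$, $q$ and $S_{ia}$ from Appendix A.1, and let $d=3r+5$ with $r\ge3$. The new task is to control all integer points in an optimal face.

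For $\varphi=(\varphi_1,\varphi_2,\varphi_3)\in\mathcal P_r^3$, let $M_\varphi$ be the $3(r+1)\times(2r+1)$ matrix whose rows are the coefficient vectors of $t^b\varphi_\ell(t)$, for $0\le b\le r$ and $1\le\ell\le3$. With $\chi(t)=(1,t,\dots,t^{2r})$, we have
$$M_\varphi\chi(t)=(t^b\varphi_\ell(t))_{\ell,b}.$$

Call an integer triple $\varphi$ *saturated* if $M_\varphi$ has full column rank modulo every prime. Its maximal minors then have greatest common divisor one, so it has an integer left inverse. In particular, $M_\varphi y$ is integral only if $y$ is integral.

**Lemma 13 (Saturated triples are Zariski dense).** *No nonzero polynomial $G$ in the coefficients of $\varphi$ vanishes on all saturated triples.*

*Proof.* Regard each $\varphi_\ell$ as a binary form of degree $r$. Over any field, if two such forms are coprime, their multiples of degree $2r$ span a space of dimension $2(r+1)-1=2r+1$. It therefore suffices that, modulo each prime, $\varphi_1$ is coprime to $\varphi_2$ or to $\varphi_3$.

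Choose $\varphi_1$ with distinct prime coefficients so that $G(\varphi_1,\cdot,\cdot)\not\equiv0$. This form is nonzero modulo every prime. Next choose an integer $\varphi_2$ such that $G(\varphi_1,\varphi_2,\cdot)\not\equiv0$ and the resultant of $\varphi_1,\varphi_2$ is nonzero. These two forms are coprime modulo all but finitely many primes.

For each remaining prime, choose an irreducible form of degree $r$ over its field that is not proportional to $\varphi_1$. This is possible because every finite field has at least two monic irreducible polynomials of each degree $r\ge3$.

By the Chinese remainder theorem, the integer forms $\varphi_3$ with these reductions constitute a translate of a full-rank lattice. The nonzero polynomial $G(\varphi_1,\varphi_2,\cdot)$ cannot vanish on all of it. ∎

*Proof of Theorem 8.* Give each pair $(i,a)$ parameters $u_{ia}\in\mathbb R$ and $\varphi_{ia}\in\mathcal P_r^3$. Define
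$$z_{ia}(y)=\big(u_{ia},\,u_{ia}^2,\,M_{\varphi_{ia}}y\big)\in\mathbb R^d,\qquad Y_{ia}=\mathbb Z^{2r+1}\cap\operatorname{conv}\{\chi(t):t\in S_{ia}\}.$$
Each $Y_{ia}$ is finite and does not depend on the parameters.

*(i) Generic parameters.* Suppose first that all parameters are jointly generic over $\mathbb Q$. We claim that a hyperplane meets at most $d+rT$ of the finite sets $z_{ia}(Y_{ia})$.

Normalize one coefficient of the hyperplane to one, and let $\mathbb K$ be generated by the other $d$. By Lemma 10, all but $d$ of the tuples $(u_{ia},\varphi_{ia})$ are generic over $\mathbb K$.

Take such a tuple $(u,\varphi)$, and suppose that the hyperplane contains $z_{ia}(y)$. Here $y=\sum_{t\in S_{ia}}\mu_t\chi(t)\in Y_{ia}$ for a probability vector $\mu$. The hyperplane equation reads
$$\alpha_0+\alpha_1u+\alpha_2u^2+\sum_t\mu_t\langle f(t),\varphi(t)\rangle=0,$$
where $\alpha_0,\alpha_1,\alpha_2$ and $f\in\mathcal P_r^3$ collect the coefficients of the hyperplane.

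The last sum depends on $\mu$ only through the integer vector $y$. The left side is thus a polynomial in $(u,\varphi)$ over $\mathbb K$, and genericity forces it to vanish identically. Hence $\alpha_0=\alpha_1=\alpha_2=0$, and so $f\ne0$.

Substituting $\varphi=f$ gives $\sum_t\mu_t|f(t)|^2=0$. Therefore $S_{ia}$ contains one of the at most $r$ zeros of $f$. At most $rT$ pairs have this property, which proves the claim.

*(ii) Integer parameters.* Select $d+rT+1$ distinct pairs $(i,a)$ and one $y\in Y_{ia}$ for each. By (i), some $(d+1)\times(d+1)$ minor of the matrix with columns $(z_{ia}(y),1)$ is a nonzero polynomial in the parameters.

Multiply these polynomials over the finitely many selections, together with all differences $u_{ia}-u_{i'a'}$ for distinct pairs. Applying Lemma 13 to one tuple at a time, we find integers $u_{ia}$ and saturated triples $\varphi_{ia}$ at which the product is nonzero. For these parameters, the $u_{ia}$ are distinct and the claim in (i) still holds.

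*(iii) The integer program.* Let $\mathcal X$ be the convex hull of the integer points $z_{ia}(\chi(t))$ with $t\in S_{ia}$, and optimize over $\mathcal X\cap\mathbb Z^d$. Define
$$c_{ia}^\top x=x_2-2u_{ia}x_1 .$$
At a generating point with first coordinate $u$, this equals $(u-u_{ia})^2-u_{ia}^2$. The optimal face is therefore $\operatorname{conv}\{z_{ia}(\chi(t)):t\in S_{ia}\}$. By saturation, its integer points are exactly $z_{ia}(Y_{ia})$.

Every proper flat lies in a hyperplane, so it serves at most $d+rT\le2d^2T$ of these costs. On the other hand, for each $t\in\mathcal T$, the five-dimensional subspace
$$V_t=\big\{\big(x_1,x_2,(s_\ell t^b)_{\ell,b}\big):\ x_1,x_2,s_1,s_2,s_3\in\mathbb R\big\}$$
contains the integer optimizer $z_{it_i}(\chi(t))$ for every $i$. Lemma 9 with $k=5$ and $K=d-1$ completes the proof. ∎
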